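# Full Pre-log for All Users of a Single-Span Nonlinear WDM Channel Whose Receivers Observe Sufficiently Wide Guard Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiber nonlinearity couples the users of a wavelength division multiplexed (WDM) link. For a perturbative model with matched-filter receivers, Ramachandran, Liga, Barreiro and Alvarado enclosed the capacity region in a box and approached its faces one user at a time. We keep their single span, root-raised-cosine transmitters and peak power constraints. We use the nonlinear Schrödinger equation without approximation, and let each receiver observe its whole frequency slot, including the guard bands. At any fixed peak power below a noise-independent threshold, we show that all users can simultaneously come within $O(\log\log\mathrm{SNR})$ bits of a box outer bound, provided the channel spacing is large enough. For two or three users and any nonzero dispersion, a spacing of $3+\rho$ symbol rates suffices, where $\rho$ is the roll-off. The system simulated by those authors meets this spacing condition. For $K\ge4$ users, a spacing of $6K$ symbol rates suffices for all dispersion values outside a discrete set. Every user then has low-noise pre-log $1$, whereas the nonlinear Shannon limit gives $2/3$. The results are asymptotic, and the threshold and gap constants are not evaluated.

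## I. Introduction

The users of a WDM link occupy separate frequency bands of one fiber. Propagation obeys the nonlinear Schrödinger equation (NLSE), whose Kerr term couples the bands through cross-phase modulation (XPM) and four-wave mixing (FWM). If this crosstalk is treated as noise, the rate at launch power $P$ and noise level $N_0$ behaves like $\log(1+P/(N_0+cP^3))$. Its maximum over $P$ is $\frac23\log(1/N_0)+O(1)$, the so-called nonlinear Shannon limit [2], [3]. This is the rate of a particular strategy and is not a converse [4].

Several works study the rates of all users together. Taghavi, Papen and Siegel [5] found that weak nonlinearity costs little when all channels are detected jointly, but that the rate saturates under single-channel detection. Ghozlan and Kramer [6] obtained high-power pre-log $1$ for each of three users by interference focusing, with time-limited pulses and banks of receive filters. Their model omits FWM and dispersion within each band.

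Ramachandran *et al.* [1] considered a single dispersive span with band-limited pulses, peak power constraints and non-cooperating matched-filter receivers. For the dominant first-order XPM terms, they proved a box-shaped outer bound and a time-sharing inner bound. Bounds of the same two shapes were recently given under average power constraints [7]. At fixed power and low noise, the sum rates of the two bounds differ by a factor equal to the number of users.

In this paper we ask how much of the box the physical system of [1] can support when the decoders receive the demultiplexed waveform instead of matched-filter samples. We work with the exact single-span NLSE, at peak powers below a threshold that does not depend on the noise. There are two contributions.

1. We prove a box outer bound for this channel.
2. We show that the far corner of the box is achievable up to $O(\log\log\mathrm{SNR})$ bits at fixed power. This holds for the three-user grid of [1]. It also holds for any number of users if the spacing is proportional to that number and the dispersion is generic.

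Each transmitter adds a strong in-band pilot to weak data. Mixing with the pilots writes linear images of the other users' data into each receiver's guard bands. The main step is to prove that these images determine the interference.

The closest earlier result is that of [6]. The benefit of replacing the matched filter was also studied for a memoryless WDM model in [8], and oversampling is known to raise the pre-log of noncoherent fading channels [9]. Pilots have been used to track XPM [10], and a strong band-edge tone makes square-law detection invertible in the Kramers–Kronig receiver [11]. We know of no earlier result giving full pre-log to all users of the dispersive NLSE with strictly band-limited inputs and non-cooperating receivers.

*Notation convention:* Logarithms are binary and $\jmath=\sqrt{-1}$. A bar denotes conjugation, and $\|\cdot\|$ is the $L^2$ or Euclidean norm. A hat denotes the Fourier transform with kernel $e^{-\jmath2\pi ft}$, which is $1$-periodic for a sequence. Positive constants $C,c$ may change from line to line. They depend only on the system parameters $K,\Omega,\rho,\alpha,\beta_2,\gamma,L$, and never on the power, noise or blocklength.

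*Paper organization:* Sec. II sets up the channel, Sec. III states and compares the bounds, and Sec. IV concludes. The proofs are in the appendices.

## II. Preliminaries

### A. System Model

Time is measured in symbol periods, so the channel spacing $\Omega$ is measured in symbol rates. The span has length $L>0$, loss $\alpha\ge0$, dispersion $\beta_2\in\mathbb R$ and nonlinearity $\gamma>0$. With the attenuation factored out, the single-polarization field satisfies

$$\partial_z u=\frac{\jmath\beta_2}{2}\,\partial_t^2u-\jmath\gamma e^{-\alpha z}|u|^2u,\qquad 0\le z\le L.\tag{1}$$

Users $k=0,\dots,K-1$ launch

$$u(0,t)=\sum_k e^{\jmath2\pi k\Omega t}\sum_{i=1}^nX_k[i]\,g(t-i),\qquad |X_k[i]|^2\le P.\tag{2}$$

Here $g$ is the root-raised-cosine pulse with roll-off $\rho\in(0,1)$, and $\Omega\ge1+\rho$. Put $\theta=(1+\rho)/2$. The integer shifts of $g$ are orthonormal, and $|g(t)|\le C/(1+t^2)$. The spectrum $\hat g$ is even, continuous, positive on $(-\theta,\theta)$ and zero elsewhere. It vanishes linearly at $\pm\theta$.

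Receiver $k$ observes

$$Y_k=\Pi_k\big(u(L,\cdot)+W\big),\tag{3}$$

where $\Pi_k$ is the ideal filter for the slot $|f-k\Omega|<\Omega/2$. The amplifier noise $W$ is white, circularly symmetric and Gaussian, with spectral density $N_0$. We write $\mathrm{SNR}=P/N_0$.

*Remark 1:* The slots are disjoint, and no receiver sees any frequency on which another user transmits. In [1], the demultiplexed waveform is further reduced to one matched-filter sample per symbol. We omit that reduction.

### B. Channel Model

Let $\mathcal D_z$ be the dispersion operator, with Fourier multiplier $e^{-\jmath2\pi^2\beta_2f^2z}$. Put $\phi=\gamma P$, and call $v=u(0,\cdot)/\sqrt P$ a *normalized input*. The regular perturbation terms are $v^{(0)}(z)=\mathcal D_zv$ and

$$v^{(m)}(z)=-\jmath\sum_{m_1+m_2+m_3=m-1}\int_0^ze^{-\alpha y}\,\mathcal D_{z-y}\big[v^{(m_1)}(y)\,\overline{v^{(m_2)}(y)}\,v^{(m_3)}(y)\big]dy.\tag{4}$$

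With $F_m(v)=\mathcal D_{-L}v^{(m)}(L)$, the dispersion-compensated output is

$$F(v)\triangleq\frac{\mathcal D_{-L}u(L,\cdot)}{\sqrt P}=v+\sum_{m\ge1}\phi^mF_m(v).\tag{5}$$

The model of [1] keeps part of $F_1$. We keep the entire series, whose convergence is established in Lemma 1.

In $F_1$, frequencies $f_1,f_2,f_3$, with the second conjugated, produce the frequency $f_1-f_2+f_3$ with weight

$$-\jmath\,\eta\big((f_1-f_2)(f_3-f_2)\big),\qquad \eta(x)=\int_0^Le^{(-\alpha+\jmath\lambda x)z}\,dz,\quad\lambda=4\pi^2\beta_2.\tag{6}$$

*Example 1 (3 WDM channels):* Table I of [1] has $K=3$, nonzero dispersion, $\rho=0.1$, and 32 Gbaud signals on a 100 GHz grid. Thus $\Omega=3.125>3+\rho$.

### C. Information-theoretic Preliminaries

A code assigns to each of the $\lceil2^{nR_k}\rceil$ messages of user $k$ a sequence satisfying the peak constraint in (2). Messages are independent and uniform, and decoder $k$ uses only $Y_k$.

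**Definition 1 (Capacity Region).** A rate tuple is achievable if there are codes for which every decoder's error probability tends to zero as $n\to\infty$. The closure of the set of these tuples is $\mathcal C_K$.

**Definition 2 (Low-noise Pre-log Region).** For fixed $P$, this is the set of limits of $(R_k/\log\mathrm{SNR})_k$ as $N_0\to0$, with $(R_k)_k\in\mathcal C_K$.

## III. Main Results

### A. Capacity Region Outer Bounds

The peak constraint controls the series (5) uniformly in the blocklength.

**Lemma 1.** There is a constant $C_0\ge1$ such that, for all $n,m\ge1$ and all normalized inputs $v,v'$,

$$\|F_m(v)-F_m(v')\|\le C_0^m\|v-v'\|.\tag{7}$$

For $P\le P_0\triangleq1/(2\gamma C_0)$, the expansion (5) holds and $\|F(v)-F(v')\|\le2\|v-v'\|$.

*Proof:* See Appendix A.

**Theorem 1.** If $P\le P_0$, every tuple in $\mathcal C_K$ satisfies

$$R_k\le\log(1+\mathrm{SNR})+7\quad\text{for all }k.\tag{8}$$

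*Proof:* See Appendix B.

### B. Capacity Region Inner Bounds

Our main result is the following.

**Theorem 2.** Let $P\le P_0$ and $\mathrm{SNR}\ge4$.

(a) If $K\in\{2,3\}$, $\Omega\ge3+\rho$ and $\beta_2\ne0$, then $\mathcal C_K$ contains every nonnegative tuple with

$$R_k\le\log\mathrm{SNR}-C\log\log\mathrm{SNR}\quad\text{for all }k.\tag{9}$$

(b) If $K\ge4$ and $\Omega\ge6K$, there is a set $\mathcal E\subset\mathbb R$, depending only on $K,\Omega,\alpha,L$ and having no finite accumulation point, with the following property. For $\beta_2\notin\mathcal E$, the region $\mathcal C_K$ contains every nonnegative tuple with

$$R_k\le\log\mathrm{SNR}-C\log\log\mathrm{SNR}-12(K-1)\log(P_0/P)\quad\text{for all }k.\tag{10}$$

Users with a peak limit above $P_0$ may transmit as if the limit were $P_0$. Hence Theorems 1 and 2 have the following consequence.

**Corollary 1.** Under the conditions on $K,\Omega,\beta_2$ in (a) or (b), the low-noise pre-log region contains $[0,1]^K$ for every $P>0$. It equals $[0,1]^K$ for $P\le P_0$.

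We now describe the scheme. Fix an integer $r\ge1$ with $\Omega\ge2r+1+\rho$. The normalized symbols of user $w$ are

$$\sqrt2\,A_w(-1)^i+x_w[i],\qquad |A_w|\le\tfrac14,\quad|x_w[i]|\le\delta\le\tfrac12,\tag{11}$$

where $A_w$ is a fixed pilot amplitude and $x_w$ carries the message. By Poisson summation, the pilots continued over all time form the waveform

$$p(t)=\sum_sA_se^{\jmath2\pi s\Omega t}\big(e^{\jmath\pi t}+e^{-\jmath\pi t}\big).\tag{12}$$

Changing the data by $e_w=x_w-x_w'$ changes the input by a waveform $\xi$. It satisfies $\hat\xi(w\Omega+f)=\hat g(f)\hat e_w(f)$ for $|f|<\Omega/2$, and $\|\xi\|^2=\sum_w\|e_w\|^2$. Let $J_m\xi$ be the part of $F_m(p+\xi)$ that is real-linear in $\xi$, and let $J_0\xi=\xi$.

Each term of $J_m\xi$ mixes $2m$ pilot tones with one factor $\xi$ or $\bar\xi$. Relative to a multiple of $\Omega$, each tone contributes a frequency offset $\pm\frac12$, and the last factor contributes an offset in $(-\theta,\theta)$. For $m\le r$, the total offset has modulus less than $\Omega/2$. Terms attached to different multiples of $\Omega$ therefore do not overlap.

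The *$m$-th sidebands* of slot $k$ are the frequencies

$$k\Omega+f+\sigma m,\qquad \sigma=\pm1,\quad\sigma f\in(\theta-1,\theta).$$

For $m'<m$, the waveform $J_{m'}\xi$ does not reach them. A term of $J_m\xi$ reaches them only if all its tones contribute $\sigma/2$. Consequently, when $e_k=0$,

$$\begin{aligned}\widehat{J_m\xi}(k\Omega+f+\sigma m)&=\hat g(f)\,U_m^\sigma(f)\,\mathbf e(f),\\ \overline{\widehat{J_m\xi}(k\Omega-f-\sigma m)}&=\hat g(f)\,V_m^\sigma(f)\,\mathbf e(f).\end{aligned}\tag{13}$$

The $1$-periodic column vector $\mathbf e(f)$ has entries $a_w=\hat e_w(f)$ and $b_w=\overline{\hat e_w(-f)}$ for $w\ne k$.

The entries of the rows $U_m^\sigma,V_m^\sigma$ are polynomials in $A_s$ and $B_s\triangleq\bar A_s$. By (4), their coefficients are integrals, over bounded regions, of exponentials of polynomials. They therefore extend to entire functions of $(f,\beta_2)$.

**Definition 3 (Rank Condition).** For $q\in\{0,1\}$, let $M_{k,q}(f)$ be the $4r\times(2K-2)$ matrix with rows

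$$U_m^+(f),\quad V_m^+(f),\quad U_m^-(f-q),\quad V_m^-(f-q),\qquad1\le m\le r.$$

The rank condition of order $r$ holds if each $M_{k,q}$ has full column rank at some point $(f,A,B)$. Here $A$ and $B$ are independent complex vectors, and the point may depend on $k$ and $q$.

The case $q=1$ accounts for data frequencies in the roll-off, which appear at both edges of the band.

**Lemma 2.** Suppose that $\Omega\ge2r+1+\rho$ and that the rank condition of order $r$ holds. For $P\le P_0$ and $\mathrm{SNR}\ge4$, all users can simultaneously achieve any nonnegative rate up to

$$\log\mathrm{SNR}-C\log\log\mathrm{SNR}-4(r-1)\log(P_0/P).\tag{14}$$

*Proof:* See Appendix C.

**Lemma 3.** For $K\in\{2,3\}$, $\Omega\ge3+\rho$ and $\beta_2\ne0$, the rank condition of order $1$ holds.

*Proof:* See Appendix D.

**Lemma 4.** For $K\ge4$ and $\Omega\ge6K$, the rank condition of order $3K-2$ holds for all $\beta_2$ outside a set $\mathcal E$ as in Theorem 2(b).

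*Proof:* See Appendix E.

Theorem 2 follows by applying Lemma 2 with $r=1$ and with $r=3K-2$.

### C. Comparison of the Bounds

Table I compares the low-noise behavior of the bounds for Example 1, at equal rates and fixed $P\le P_0$. In the first row, a user has a rate of $\log\mathrm{SNR}+O(1)$ for one third of the time, and at most four bits per symbol otherwise.

**Table I.** Low-noise pre-log per user

| Bound | Channel | Pre-log |
|---|---|---|
| Time-sharing with 16-PSK interferers [1] | Truncated model, matched filter | $1/3$ |
| Interference as noise, optimized power [1] | Truncated model, matched filter | $2/3$ |
| Outer bound [1] | Truncated model, matched filter | $1$ |
| Inner bound, Theorem 2(a) | NLSE, whole slot | $1$ |
| Outer bound, Theorem 1 | NLSE, whole slot | $1$ |

*Remark 2:* We do not estimate $C$ or $P_0$, so we claim no gain at the noise level simulated in [1]. Rates are per symbol of the fixed transmitters (2). We do not claim that a wide grid has better spectral efficiency than a dense one.

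*Remark 3:* A slot offers about $\Omega$ complex dimensions per symbol. This suggests that resolving all $K$ signals requires $\Omega\ge K$, a count that Theorem 2(a) meets for $K=3$ up to the roll-off. We prove no converse for narrower grids or for matched-filter receivers.

## IV. Conclusions

On a single span with sufficiently wide guard bands, the nonlinearity that creates crosstalk also delivers the information needed to remove it. Under the conditions of Theorem 2 and at fixed power, the capacity region is a box up to $O(\log\log\mathrm{SNR})$ bits, without cooperation between receivers. It remains to find the least sufficient spacing, to decide whether the gap can be made constant, and to treat inline amplifier noise.

## Appendix A: Proof of Lemma 1

We use a version of the modulation-space norm $M^{\infty,1}$, whose use for the NLSE is standard [12]. For a bounded band-limited $v$, let $\|v\|_*$ be the infimum of $\sum_l\|v_l\|_\infty$ over finite decompositions $v=\sum_lv_l$ in which each piece has spectrum in an interval of length one. Clearly $\|v\|_\infty\le\|v\|_*=\|\bar v\|_*$. We need three more facts.

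1. If the spectrum of $v$ lies in an interval of fixed length, then $\|v\|_*\le C\|v\|_\infty$, by a translated smooth partition of unity. Since $\sum_i|g(t-i)|\le C$, an input whose symbols have modulus at most $\delta$ has $\|v\|_*\le C\delta$, for every $n$.
2. We have $\|vv'\|_*\le C\|v\|_*\|v'\|_*$. A product of two pieces has spectrum in an interval of length two, so fact 1 applies.
3. We have $\|\mathcal D_zv\|_*\le C\|v\|_*$ for $|z|\le L$. For a piece centered at $f_0$, write $f^2=f_0^2+2f_0(f-f_0)+(f-f_0)^2$. The first two terms give a phase and a delay. The third, after a smooth cutoff, gives convolution with a kernel of bounded $L^1$ norm.

Unfolding (4) expresses $v^{(m)}$ as a sum over at most $8^m$ ternary trees, each with $2m+1$ leaves and $m$ integrations. Allowing a different function at each leaf defines a real-multilinear map $\mathcal F_m$ with $F_m(v)=\mathcal F_m(v,\dots,v)$.

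Along the path from leaf $l$ to the root, use the unitarity of $\mathcal D_z$ and the bound $\|vv'\|\le\|v\|\,\|v'\|_\infty$. Use facts 2 and 3 elsewhere. This gives

$$\|\mathcal F_m(v_1,\dots,v_{2m+1})\|\le C^m\|v_l\|\prod_{l'\ne l}\|v_{l'}\|_*.\tag{15}$$

Replacing $v$ by $v'$ one leaf at a time proves (7).

The same estimates give $\|v^{(m)}(z)\|_\infty\le C^{m+1}$ and $\|v^{(m)}(z)\|\le C^m\|v\|$. Enlarge $C_0$ if necessary. For $C_0\phi\le\frac12$, the series $\sum_m\phi^mv^{(m)}(z)$ then converges in $L^2\cap L^\infty$, uniformly in $z$. Multiplied by $\sqrt P$, it solves the integral form of (1), and solutions in this class are unique by Gronwall's inequality. This proves (5). Finally, $\sum_{m\ge0}(C_0\phi)^m\le2$. ∎

## Appendix B: Proof of Theorem 1

As in [1], give receiver $k$ the other users' codewords $X_{-k}$. Fano's inequality gives $nR_k\le I(X_k;Y_k|X_{-k})+o(n)$.

Partition $\mathbb C$ into squares of side $\sqrt{N_0/8}$. At most $(2\sqrt{8\,\mathrm{SNR}}+2)^2\le36(1+\mathrm{SNR})$ of them meet the disc of radius $\sqrt P$. Choose a point of the disc in each such square, and let $\tilde X_k$ be the resulting quantization of $X_k$. Then $\|X_k-\tilde X_k\|^2\le nN_0/4$.

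By Lemma 1, replacing $X_k$ by $\tilde X_k$ moves the noiseless output by a squared distance of at most $nN_0$. The two Gaussian output laws thus have relative entropy at most $n\log e$. Therefore

$$\begin{aligned}I(X_k;Y_k|X_{-k})&\le H(\tilde X_k)+I(X_k;Y_k|\tilde X_k,X_{-k})\\&\le n\log\big(36(1+\mathrm{SNR})\big)+n\log e.\end{aligned}$$

Since $\log(36e)<7$, the bound (8) follows. ∎

## Appendix C: Proof of Lemma 2

Put $\ell=\log\mathrm{SNR}\ge2$.

*Step 1: The sidebands determine the interferers.* For each $(k,q)$, choose a maximal minor of $M_{k,q}$ and a value of $f$ at which it is a nonzero polynomial in $(A,B)$. The product of these polynomials cannot vanish on all of $\{B=\bar A,\ |A_s|\le\frac14\}$. Indeed, an invertible linear change of variables turns this set into a subset of $\mathbb R^{2K}$ with nonempty interior. Fix $A$ where the product is nonzero. Every chosen minor is now a nonzero entire function of $f$.

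For $f\in(\theta-1,\theta)$, let $q=0$ if $f<1-\theta$, and $q=1$ otherwise. As $f$ runs through this period, $f-q$ runs through $(-\theta,1-\theta)$, up to finitely many points. Let $\tilde M_k(f)$ be $M_{k,q}(f)$ with its $+$ rows multiplied by $\hat g(f)$ and its $-$ rows by $\hat g(f-q)$.

On the closure of this period, the minors and these weights have finitely many zeros, all of finite order. Let $\mathcal Z\subset\mathbb R/\mathbb Z$ be a union of equal intervals centered at those zeros and their negatives, with lengths summing to $1/\ell$. The matrix entries are bounded. Hence, outside $\mathcal Z$, the least singular value of every $\tilde M_k(f)$ is at least $2\mu$, where $\mu=\ell^{-C}\le1$.

The nonnegative form $e\mapsto\int_{\mathcal Z}|\hat e|^2$ on $\mathbb C^n$ has trace at most $n/\ell$. Its eigenvectors with eigenvalue at most $\frac12$ span a subspace $\mathcal H$ of codimension $h\le2n/\ell$, and

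$$\int_{\mathcal Z^c}|\hat e|^2\ge\tfrac12\|e\|^2\qquad(e\in\mathcal H).\tag{16}$$

Assume from now on that every $e_w$ lies in $\mathcal H$. Fix $k$. Let $\xi^\circ$ be the part of $\xi$ due to the users $w\ne k$, and let $\Sigma_m$ project onto the $m$-th sidebands of slot $k$. The rows of $\tilde M_k$ list each sideband frequency twice. By (13), (16) and the symmetry of $\mathcal Z$,

$$2\sum_{m=1}^r\|\Sigma_mJ_m\xi^\circ\|^2=\int_{\theta-1}^{\theta}\|\tilde M_k(f)\mathbf e(f)\|^2df\ge4\mu^2\|\xi^\circ\|^2.\tag{17}$$

*Step 2: Linearization.* Let $v,v'$ be inputs of the form (11), with $\xi=v-v'$. We claim that

$$\|F_m(v)-F_m(v')-J_m\xi\|\le C(\delta\|\xi\|+1),\qquad1\le m\le r.\tag{18}$$

Telescope $F_m(v)-F_m(v')$ into terms with $\xi$ at one leaf and $v$ or $v'$ at the others. Let $p_n$ be the pilot waveform of length $n$. By (15) and fact 1, replacing every $v$ and $v'$ by $p_n$ costs at most $C\delta\|\xi\|$.

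Replacing $p_n$ by $p$ then leaves $J_m\xi$ plus error terms. Each has $\xi$ at one leaf, $p-p_n$ at another, and bounded functions elsewhere. The decay of $g$ gives

$$|\xi(t)|\le\frac{C}{1+\operatorname{dist}(t,[1,n])},\qquad|(p-p_n)(t)|\le\frac{C}{1+\operatorname{dist}(t,\mathbb R\setminus[1,n])}.$$

Thus $\|\xi(\cdot-s_1)\,(p-p_n)(\cdot-s_2)\|\le C(1+|s_1-s_2|)^{1/2}$, uniformly in $n$.

For $m\le r$, every function occurring in a tree has spectrum in a fixed compact set. Each $\mathcal D_z$ therefore acts by convolution with a Schwartz kernel, with bounds uniform in $|z|\le L$. Integrating the last estimate against these kernels bounds each error term by $C$. This proves (18).

*Step 3: Output distances.* Operate at the reduced power $P'=\epsilon\mu P$, where $\epsilon\le\frac12$ is a small constant. Put

$$\phi=\gamma P'\le\epsilon\mu,\qquad\delta=\epsilon\mu\phi^{r-1},\qquad\Delta=\|\Pi_k(F(v)-F(v'))\|.$$

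Since $\|\Pi_k\xi\|=\|e_k\|$, Lemma 1 gives

$$\|e_k\|\le\Delta+C\phi\|\xi\|.\tag{19}$$

Next apply $\Sigma_m$ to $F(v)-F(v')$, recalling that $\Sigma_mJ_{m'}\xi=0$ for $m'<m$. Use (18) for orders $1$ to $m$, (7) for higher orders, and (15) for $J_m(\xi-\xi^\circ)$. The result is

$$\phi^m\|\Sigma_mJ_m\xi^\circ\|\le\Delta+C\phi^m\|e_k\|+C\phi(\delta\|\xi\|+1)+C\phi^{m+1}\|\xi\|.$$

Divide by $\phi^m$ and sum over $m\le r$. By (17) and $\|\xi\|\le\|e_k\|+\|\xi^\circ\|$,

$$\mu\|\xi\|\le C\big(\phi^{-r}(\Delta+1)+\|e_k\|+\epsilon\mu\|\xi\|\big).$$

The constants so far do not depend on $\epsilon$. For small $\epsilon$, the last term can be absorbed on the left. Substitution in (19) then gives

$$\|e_k\|\le C\mu^{-1}\phi^{1-r}(\Delta+1)+C\epsilon\|e_k\|.$$

Fixing $\epsilon$ small enough, we conclude that

$$\Delta\ge c\,\delta\|e_k\|-1.\tag{20}$$

*Step 4: Coding.* Set $d^2=C_1\ell N_0/(P'\delta^2)$, with a constant $C_1\ge1$ chosen below, and put $\Gamma=\log(\delta^2/d^2)$. Since $\delta^4P'=(\epsilon\mu)^{4r+1}(\gamma P)^{4(r-1)}P$,

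$$\ell-C\log\ell-4(r-1)\log(P_0/P)\le\Gamma\le\ell.$$

If $\Gamma\le0$, there is nothing to prove, so assume $\Gamma>0$.

The polydisc $\{x:|x[i]|\le\delta\}$ has volume $(\pi\delta^2)^n$. Its projection onto $\mathcal H^\perp$ lies in a ball of volume $(\pi\delta^2n)^h/h!$. By Fubini's theorem, some translate of $\mathcal H$ meets the polydisc in a set of volume at least $(\pi\delta^2)^{n-h}h!/n^h$.

Take a maximal $d\sqrt n$-separated subset of this section. Balls of radius $d\sqrt n$ around its points cover the section, so its size is at least

$$2^{\Gamma(n-h)}\,\frac{h!\,(n-h)!}{n^n}\ge2^{\Gamma(n-h)}(2e)^{-n}\ge2^{n(\Gamma-5)}.$$

Each user takes $\lceil2^{n(\Gamma-5)}\rceil\le2^{n\ell}$ of these points as its data sequences in (11). All differences lie in $\mathcal H$, as required.

Receiver $k$ finds the most likely message tuple and outputs its $k$-th entry. The operator $\mathcal D_L$ is unitary and commutes with $\Pi_k$. Hence, by (20), two tuples that differ in entry $k$ have received waveforms at squared distance

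$$P'\Delta^2\ge cP'\delta^2d^2n=cC_1\ell N_0n$$

for large $n$. The pairwise error probability is at most $\exp(-cC_1\ell n/4)$, and there are at most $2^{K\ell n}$ tuples. For a large enough constant $C_1$, the union bound tends to zero. All users therefore achieve $\Gamma-5$, which gives (14). ∎

## Appendix D: Proof of Lemma 3

Write $\nu=f+\sigma/2$. By (6) and (12), the entries of the first-order rows are

$$\begin{aligned}
\jmath U_1^\sigma[a_w]&=2\sum_{s-s'=k-w}A_sB_{s'}\,\eta\big(((w-s')\Omega+\nu)((k-w)\Omega+\sigma)\big),\\
\jmath U_1^\sigma[b_w]&=\sum_{s+s'=k+w}A_sA_{s'}\,\eta\big(((s-w)\Omega+\nu)((s'-w)\Omega+\nu)\big),\\
-\jmath V_1^\sigma[b_w]&=2\sum_{s-s'=k-w}B_sA_{s'}\,\eta\big(-((w-s')\Omega-\nu)((k-w)\Omega-\sigma)\big),\\
-\jmath V_1^\sigma[a_w]&=\sum_{s+s'=k+w}B_sB_{s'}\,\eta\big(-((s-w)\Omega-\nu)((s'-w)\Omega-\nu)\big).
\end{aligned}\tag{21}$$

In $M_{k,q}(f)$, the $+$ rows use $\nu_+=f+\frac12$ and the $-$ rows use $\nu_-=f-q-\frac12$. We omit nonzero constant factors below. Since $\lambda\ne0$, the zeros of $\eta$ are

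$$x_l=(2\pi l/L-\jmath\alpha)/\lambda,\qquad l\in\mathbb Z\setminus\{0\}.$$

They lie on a horizontal line, at constant spacing apart from one missing point.

*The center receiver, $K=3$ and $k=1$.* Take $A=(0,1,0)$ and $B=(1,0,1)$. Then $U_1^\sigma[b_w]=V_1^\sigma[a_w]=0$ for $w=0,2$. With $\tau=1-w=\pm1$, the matrix splits into the $2\times2$ blocks

$$\big[\eta(\nu_\sigma(\tau\Omega+\sigma))\big]_{\sigma,\tau}\quad\text{and}\quad\big[\eta((\nu_\sigma+\tau\Omega)(\tau\Omega-\sigma))\big]_{\sigma,\tau}.$$

All arguments are affine in $f$. In each block, the slopes have modulus $\Omega+1$ on one diagonal and $\Omega-1$ on the other. An entry with slope of modulus $S$ has $S|\lambda|LR/\pi+O(1)$ zeros in $|f|\le R$. The two diagonal products thus have different densities of zeros, counted with multiplicity. Neither determinant vanishes identically.

*The edge receivers.* We first show that

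$$\eta(l_+(f))\,\eta(Q(\nu_-))-\eta(l_-(f))\,\eta(Q(\nu_+))\not\equiv0\tag{22}$$

whenever $l_\pm$ are nonconstant real affine functions and $Q$ is a real quadratic.

The zeros of $\eta(l_\pm(f))$ have bounded imaginary part. The function $\eta(Q(\nu))$ has zeros with $|\operatorname{Im}\nu|\to\infty$. Along them $\operatorname{Im}Q(\nu)$ is constant, so $\operatorname{Re}\nu$ tends to the critical point of $Q$. Since $\nu_+-\nu_-=1+q\ne0$, the zeros of the two products with large imaginary part approach different vertical lines in the $f$-plane. This proves (22).

For $K=3$ and $k=0$, take $A=B=(0,1,1)$. The $U$ rows involve only $(a_1,b_2)$, with entries

$$\eta\big((\nu_\sigma-\Omega)(\sigma-\Omega)\big),\qquad\eta\big((\nu_\sigma-\Omega)^2\big).$$

The $V$ rows involve only $(b_1,a_2)$, with entries

$$\eta\big(-(\nu_\sigma+\Omega)(\sigma+\Omega)\big),\qquad\eta\big(-(\nu_\sigma+\Omega)^2\big).$$

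Both block determinants have the form (22).

For $K=2$ and $k=0$, take $A=B=(1,1)$. The $U$ rows have entries $\eta(\nu_\sigma(\sigma-\Omega))$ and $\eta(\nu_\sigma(\nu_\sigma-\Omega))$, so (22) applies again.

Finally, reversing the order of the users replaces $\Omega$ by $-\Omega$ in (21). The edge argument used only $|\Omega|>1$, so it also covers $k=K-1$. ∎

## Appendix E: Proof of Lemma 4

Fix $k$ and $q$, and put $N=K-1\ge3$, so that $r=3N+1$. We show that at $\beta_2=0$ the rows $U_m^+$ generically miss just one direction. We then show that dispersion reveals this direction. Throughout, $a_k=b_k=0$.

*Step 1: Zero dispersion.* At $\beta_2=0$ we have $F_m(v)=(-\jmath\eta(0))^mv^{m+1}\bar v^m/m!$. Introduce

$$A(\zeta)=\sum_sA_s\zeta^s,\quad B(\zeta)=\sum_sB_s\zeta^{-s},\quad a(\zeta)=\sum_wa_w\zeta^w,\quad b(\zeta)=\sum_wb_w\zeta^{-w}.$$

Up to a nonzero factor, $U_m^\sigma\mathbf e$ is the coefficient of $\zeta^k$ in

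$$(m+1)A^mB^ma+mA^{m+1}B^{m-1}b.\tag{23}$$

In particular, it does not depend on $f$ or $\sigma$.

Let $G$ be the vector with $a_w=(w-k)A_w$ and $b_w=-(w-k)B_w$. For this vector, (23) equals $(\zeta\frac{d}{d\zeta}-k)(A^{m+1}B^m)$, which has no $\zeta^k$ term. So all these rows annihilate $G$.

*Step 2: The kernel is generically one-dimensional.* Take $A=1+\zeta^N$ and $B=\zeta^{-1}$. Write $k+m=iN+w$ with $0\le w<N$. If $m\ge i\ge1$, the binomial theorem turns $U_m^+\mathbf e=0$ into

$$a_w+\frac{m}{i+1}\,b_{N+1-w}=0\qquad(w\ge2),\tag{24}$$

$$a_1+\frac{m}{m+1-i}\,b_0+\frac{m}{i+1}\,b_N=0\qquad(w=1),\tag{25}$$

$$(m+1-i)\,a_0+i\,a_N+m\,b_1=0\qquad(w=0).\tag{26}$$

Every value $m=iN+w-k$ used below satisfies $i\le m\le3N+1$.

- In (24), use $i=1,2$. The ratio $m/(i+1)=N-(N+k-w)/(i+1)$ takes two different values. Hence $a_w=b_{N+1-w}=0$ for $2\le w<N$.
- In (25), use $i=1,2,3$. The left side is a rational function of $i$ whose numerator has degree at most two, so it vanishes identically. At $i=-1$ we have $m=1-k-N\ne0$. The middle term is absent if $k=0$, and otherwise its denominator at $i=-1$ is $3-k-N\ne0$. The residue at $i=-1$ therefore forces $b_N=0$. Since $m/(m+1-i)$ equals $1$ at $i=1$ and exceeds $1$ at $i=2$, also $a_1=b_0=0$.
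- In (26), use $i=2,3$. In both rows, the first two coefficients minus the third give $1$, while the second coefficients differ. The rows are thus independent, and they leave at most one dimension for $(a_0,a_N,b_1)$.

The kernel at this point has dimension at most one. So some minor of order $2K-3$, formed from the rows $U_m^+$ at $\beta_2=0$, is a nonzero polynomial in $(A,B)$.

*Step 3: The last direction.* By Step 1, the row

$$E=\big(U_1^+(f)-U_1^-(f-q)\big)/\beta_2$$

is entire in $\beta_2$. Let $E_0$ be its value at $\beta_2=0$. Up to a nonzero constant, $E_0$ is obtained by replacing $\eta(x)$ by $x$ in (21) and subtracting the $-$ row from the $+$ row.

Since $K\ge4$, there is $\tau=\pm1$ such that $k+2\tau$ is a user. Take $A_{k+\tau}=B_{k+2\tau}=1$ and all other amplitudes zero. The nonzero entries of $G$ are then $a_{k+\tau}=\tau$ and $b_{k+2\tau}=-2\tau$. Row $\sigma$, applied to $G$, gives

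$$2\tau(\nu_\sigma-\tau\Omega)(\sigma-\tau\Omega)-2\tau(\nu_\sigma-\tau\Omega)^2=2\tau(\nu_\sigma-\tau\Omega)(\sigma-\nu_\sigma).$$

At $f=\tau\Omega-\frac12$, this vanishes for $\sigma=+1$. For $\sigma=-1$ it equals $-2\tau(1+q)(q-\tau\Omega)\ne0$. Hence $E_0G$ is a nonzero polynomial in $(f,A,B)$.

Choose $(f,A,B)$ where both $E_0G$ and the minor of Step 2 are nonzero. At $\beta_2=0$, the kernel of the $2K-3$ selected rows is exactly the span of $G$, so adjoining $E_0$ gives a nonsingular matrix.

The determinant of the selected rows together with $E$ is therefore a nonzero entire function of $\beta_2$. Wherever it is nonzero and $\beta_2\ne0$, the matrix $M_{k,q}$ has full column rank. Let $\mathcal E$ consist of $0$ and the real zeros of these determinants for the $2K$ pairs $(k,q)$. This set has no finite accumulation point. ∎
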